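# Ski Rental in a Queue: Optimal Robustness-Consistency Trade-offs for Non-clairvoyant Scheduling with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ski rental and non-clairvoyant scheduling are two standard test cases for online algorithms with predictions, and their robustness-consistency trade-offs have been studied separately. Both are special cases of one problem: jobs of unknown size wait for a single machine, and any job can be bought out at a fixed price. We ask whether the queue makes the rent-or-buy trade-off worse, and show that the answer depends on randomization.

For every sufficiently large $\gamma$ and any number of jobs, the optimal consistency of a $\gamma$-robust randomized algorithm is exactly $\gamma\ln\frac{\gamma}{\gamma-1}$, the value for ski rental. For deterministic algorithms, the optimal robustness at consistency $1+\lambda$ is $(\kappa_n+o(1))/\lambda$ as $\lambda\to0$. We determine $\kappa_n$ for every number $n$ of jobs. It equals $1$ for ski rental and $13/12$ for two jobs, and it rises to a limit of about $1.3351$.

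## 1 Introduction

A company has a batch of jobs, one server, and a cloud provider that will take over any job for a fixed fee. Keeping a job is a form of renting, since the company pays for every moment that the job waits. Handing it over is a form of buying. A learned model of the job sizes can suggest which jobs to hand over, but the model may be wrong. The company would like a policy that is *consistent* (nearly optimal when the predictions are right) and *robust* (competitive whatever they are), in the sense of [LV18, KPS18].

With one job this is ski rental, whose trade-offs are known exactly. A deterministic $(1+\lambda)$-consistent algorithm can be $(1+1/\lambda)$-robust and no better [KPS18, GP19, ADJ+20, WZ20]. For randomized $\gamma$-robust algorithms, Wei and Zhang [WZ20] proved that the consistency $\gamma\ln\frac{\gamma}{\gamma-1}$ obtained in [KPS18] is optimal. With an infinite fee the problem becomes non-clairvoyant scheduling, the other subject of [WZ20]. Its deterministic trade-off was recently settled, and the optimal robustness is asymptotic to $\lambda^{-1/2}$ [LCL26, BP26].

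These results do not determine what happens in between. A skier learns that the season is long just by waiting. A queued job reveals its length only while it holds the machine, and all the other jobs pay rent in the meantime. For example, let the fee be $1$ and suppose that all $n$ jobs are predicted to be very long. The obvious policy shares the machine equally for time $\lambda$ and then buys everything. If the true sizes are just above $\lambda/n$, it pays $n(1+\lambda)$ while the optimum pays about $\lambda(n+1)/2$. For large $n$, this is twice the ratio for ski rental.

We determine how much of this loss is necessary when consistency is close to $1$.

1. Deterministic algorithms must lose a constant factor. We find this factor for every $n$, and its limit is about $1.3351$.
2. Randomized algorithms lose nothing. They attain the exact ski-rental curve, for any number of jobs.

### 1.1 Our results

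**The problem.** There are $n$ jobs, present at time $0$, with unknown sizes $x_1,\dots,x_n$ and known predicted sizes $y_1,\dots,y_n$. One machine processes them preemptively. Job $j$ leaves when it has received $x_j$ units of processing, and only then is $x_j$ revealed. At any moment the algorithm may also *buy* (or reject) a job at price $B$, which makes it leave at once.

The cost $\mathsf{ALG}$ is the sum of the departure times plus $B$ times the number of purchases. Let $\mathsf{OPT}$ be the optimal cost when $x$ is known. An algorithm is *$\beta$-consistent* if $\mathbb E[\mathsf{ALG}]\le\beta\,\mathsf{OPT}$ whenever $x=y$. It is *$\gamma$-robust* if $\mathbb E[\mathsf{ALG}]\le\gamma\,\mathsf{OPT}$ for all $x$ and $y$. The input is fixed before any random choices are made.

**Deterministic algorithms.** For integers $1\le r\le m$, define

$$
\kappa(m,r)=2-\frac2r\sum_{i=0}^{r-1}\frac{r-i}{m+i+1}-\frac{(m-r)(m-r+1)}{m(m+1)},
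\qquad
\kappa_n=\max_{1\le r\le m\le n}\kappa(m,r).
$$

Thus $\kappa_1=1$, $\kappa_2=13/12$ and $\kappa_3=17/15$. Appendix A shows that $\kappa_n$ converges from below to

$$
\kappa=\max_{0<q\le1}\left(4-\frac{2(1+q)\ln(1+q)}{q}-(1-q)^2\right)\approx1.3351 .
$$

**Theorem 1 (Deterministic trade-off).** *For every $\lambda\in(0,1]$, there is a deterministic $(1+\lambda)$-consistent algorithm whose robustness on $n$ jobs is at most*
$$
\frac{\kappa_n}{\lambda}+\frac{6}{\sqrt\lambda}+6 .
$$
*If $\lambda\le1/(4n^2)$, every deterministic $(1+\lambda)$-consistent algorithm for $n$ jobs has robustness at least $\kappa_n/\lambda-2n^3$.*

It follows that, with no bound on the number of jobs, the optimal robustness is $(\kappa+o(1))/\lambda$. The hardest prediction does not recommend buying everything. It recommends buying about $65\%$ of the jobs. The others are much smaller than $B$, but too long to finish before the purchases are due.

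**Randomized algorithms.** With randomization, the worst case is a single job.

**Theorem 2 (Randomized trade-off).** *For every $\gamma\ge2600$ and every $n$, the optimal consistency of a $\gamma$-robust randomized algorithm for $n$ jobs is exactly*
$$
\gamma\ln\frac{\gamma}{\gamma-1}.
$$
*For every $\gamma\ge10$, this consistency can be achieved with robustness at most $\gamma+67$.*

We have not optimized these constants. Some threshold is needed, because randomized non-clairvoyant scheduling cannot beat the ratio $2$ as $n$ grows [MPT94], whereas the ski-rental curve extends down to $\gamma=e/(e-1)$.

At consistency $1+\lambda$, Theorem 2 gives robustness $1/(2\lambda)+O(1)$. Randomization therefore gains an asymptotic factor of $2\kappa\approx2.67$ in a queue, compared with $2$ in ski rental.

### 1.2 Related work

The classical results on ski rental and non-clairvoyant scheduling are in [KMMO94] and [MPT94]. Completion time with rejection penalties was studied offline by Engels et al. [EKK+03]. Bansal et al. [BBCD03] studied flow time with rejection when jobs of known size arrive online, and Chan et al. [CCL+12] studied a non-clairvoyant version. These works do not use predictions. A recent preprint [Sch26] uses accept-or-reject predictions for a different problem, online multiprocessor scheduling with rejection. We know of no earlier robustness-consistency bounds for our problem beyond its two special cases.

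Several of our tools come from work on those cases.

- The wrapper in Section 2 adapts the two-stage algorithm of [WZ20]. Li, Christianson and Li [LCL26] showed that a version of that algorithm is $O(\lambda^{-1/2})$-robust when there are no purchases.
- Our deterministic lower bound uses the adversary of [WZ20], who ends all jobs at once. As in [LCL26, BP26], we apply it at several moments of one run.
- Benomar and Perchet [BP26] account for cost by levels of processing, and combine work on one job with round robin on the others. We use both ideas.
- Benomar et al. [BCLS25] sample jobs at random in order to choose among scheduling algorithms.

Our contribution is the design and tight analysis of the tests that precede a purchase.

### 1.3 Preliminaries and notations

We rescale time so that $B=1$. The machine may idle, or may be shared at rates summing to at most $1$. Sizes are nonnegative, and a job of size $0$ leaves at time $0$. Hence lower bounds for fewer than $n$ jobs also apply to $n$ jobs.

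The *progress* of a schedule is the vector $p$ of amounts processed so far. Its *waiting cost* is the integral over time of the number of jobs present. Write $|p|=\sum_jp_j$, $\;s_p(h)=\#\{j:p_j>h\}$ and $\Delta(s)=s(s+1)/2$. Running jobs of sizes $p$ from shortest to longest costs

$$
Q(p)=\sum_{i\le j}\min(p_i,p_j)=\int_0^\infty\Delta(s_p(h))\,dh. \tag{1}
$$

An optimal solution buys some number $d$ of the largest jobs at time $0$ and runs the others from shortest to longest. With $x_{(1)}\le\dots\le x_{(n)}$ denoting the sorted sizes,

$$
\mathsf{OPT}(x)=\min_{0\le d\le n}\left\{d+\int_0^\infty\Delta\big((s_x(h)-d)_+\big)\,dh\right\}
=\sum_{i=1}^n\min\{1,\;x_{(1)}+\dots+x_{(i)}\}. \tag{2}
$$

So $\mathsf{OPT}$ is monotone in each coordinate, $\mathsf{OPT}(x)\le Q(x)$, and

$$
Q(p)\le\mathsf{OPT}(x)\qquad\text{whenever } p\le x\text{ and }|p|\le1. \tag{3}
$$

*Round robin* shares the machine equally among the jobs present. When its progress is $p$, job $j$ has waited for time $\sum_i\min(p_i,p_j)$, so the waiting cost is at most $2Q(p)$. By (3), the waiting cost of round robin up to time $1$ is at most $2\,\mathsf{OPT}$.

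Let `Fallback` be the algorithm that runs round robin for one unit of time and then buys all remaining jobs. Its purchases cost no more than its waiting, so it is $4$-competitive.

## 2 From Plans to Algorithms

Both of our algorithms prepare a schedule for the predicted input and follow it until the prediction is refuted. This section shows that the waiting cost of such a schedule can be protected cheaply. It will then remain to bound the purchases.

If a job with $y_j=0$ does not leave at time $0$, we run `Fallback`. Otherwise such jobs play no role. We may thus assume $0<y_1\le\dots\le y_n$. Put $y_0=0$ and $Y_i=y_1+\dots+y_i$, and let $k\ge0$ be the largest index with $Y_k\le1$. We call jobs $1,\dots,k$ *kept* and the other $r=n-k$ jobs *marked*. Then

$$
\mathsf{OPT}(y)=K+r,\qquad\text{where } K=\sum_{j\le k}(k-j+1)\,y_j .
$$

A *plan* is a non-idling schedule for the input $y$ that buys the marked jobs and finishes the kept jobs in the order $1,\dots,k$, with ties allowed. When its progress is $p$, its *waste* so far is its waiting cost minus

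$$
U(p)=\sum_{j\le k}(k-j+1)\,p_j .
$$

A complete plan therefore costs $\mathsf{OPT}(y)$ plus its waste.

A unit of work on job $j$, done while $N$ jobs are present, creates waste $N-(k-j+1)_+$. This amount lies between $0$ and $N$. If $j$ is the first kept job present, it equals the number of marked jobs present. After their last purchase, all our plans run the remaining kept jobs one at a time in order, which creates no further waste.

An *alarm* occurs when some job $j$ finishes with less than $y_j$ processing, or receives $y_j$ processing without finishing. Fix $\lambda\in(0,1]$ and let $\delta=\sqrt{2\lambda}$.

> **`Execute`**$(\text{plan},\omega)$:
>
> On an alarm, stop and run `Fallback` on the remaining jobs.
>
> *Stage 1.* Run round robin until the waiting cost reaches $\lambda K+\delta\omega$.
>
> *Stage 2.* Follow the plan from its start, idling in place of any work already done in Stage 1.

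Up to the first alarm, the plan's progress $p$ satisfies $p\le x$, and every job that has left in the plan has also left in reality.

**Lemma 3 (Cost of executing a plan).** *Suppose $0\le\delta\omega\le r$. On input $x$, let $b$ be the number of planned purchases carried out, and let $w$ be the waste of the part of the plan carried out.*

1. *If $x=y$, then $\mathsf{ALG}\le(1+\lambda)K+r+\delta\omega+w$.*
2. *For every $x$, we have $\mathsf{ALG}\le b+(w-\omega)_++\big(6+\sqrt{8/\lambda}\big)\,\mathsf{OPT}$.*

*Proof.* The first claim follows by adding the costs of the two stages.

For the second, note that on input $y$ the $i$-th completion under round robin occurs no earlier than $Y_i$. Its waiting cost at time $1$ is thus at least $\sum_i\min(1,Y_i)=K+r\ge\lambda K+\delta\omega$. The runs on $x$ and $y$ agree until an alarm, so Stage 1 always ends by time $1$ and costs at most $2\,\mathsf{OPT}$. By monotonicity of $\mathsf{OPT}$, `Fallback` costs at most $4\,\mathsf{OPT}$.

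Suppose that Stage 2 is reached, so that

$$
\lambda K+\delta\omega\le2\,\mathsf{OPT}. \tag{4}
$$

Let $p$ be the plan's progress when this stage stops. The stage costs at most $U(p)+w+b$. Let $p'$ and $y'$ be the restrictions of $p$ and $y$ to the kept jobs. If $j\le k$ and $p_j>h$, then $y_j,\dots,y_k$ all exceed $h$, so $k-j+1\le s_{y'}(h)$. By Cauchy–Schwarz, (1) and (3),

$$
U(p)\le\int_0^\infty s_{p'}(h)\,s_{y'}(h)\,dh\le2\sqrt{Q(p')\,K}\le2\sqrt{\mathsf{OPT}\cdot K}\le\frac2\delta\,\mathsf{OPT}+\frac\delta2K .
$$

Since $\delta/2=\lambda/\delta$, inequality (4) gives $U(p)+\omega\le(4/\delta)\,\mathsf{OPT}=\sqrt{8/\lambda}\;\mathsf{OPT}$. ∎

If $r=0$, we use the plan that runs the jobs in order, with $\omega=0$. Lemma 3 then gives consistency $1+\lambda$ and robustness $6+\sqrt{8/\lambda}$, which is within all the upper bounds proved below. From now on we assume $r\ge1$.

## 3 Deterministic Algorithms

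Before its $i$-th purchase, a deterministic $\gamma$-robust algorithm must have seen enough work to know that $\mathsf{OPT}\ge i/\gamma$. We first describe a way to gather this evidence, and then prove that it is optimal.

Consider $m$ jobs with predicted sizes above $L$, of which $r$ are marked. Put $z_r=0$ and, for $0\le i<r$,

$$
z_i=\Big(1-\frac ir\Big)\frac{\Delta(m)}{\Delta(m)-\Delta(i)}=\frac{r-i}{m-i}\cdot\frac{m(m+1)}{r(m+i+1)} .
$$

The second expression shows that $1=z_0\ge z_1\ge\dots\ge z_r=0$.

> **`Ladder`**$(m,r,L)$:
>
> For $i=1,\dots,r$: raise the progress of the $i$-th marked job to $L$, raise that of every other job present to $(1-z_i)L$, and then buy the $i$-th marked job.

**Lemma 4 (Properties of the ladder).** *The waste of the ladder is $\kappa(m,r)\,L\,\Delta(m)$. Its progress $q^i$ at the $i$-th purchase satisfies*
$$
Q(q^i)=\frac ir\,L\,\Delta(m)\qquad\text{and}\qquad|q^i|\ge\frac ir\,mL .
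$$

*Proof.* By (1), $Q(q^i)=L\big((1-z_i)\Delta(m)+z_i\Delta(i)\big)=\frac irL\Delta(m)$. Next, $|q^i|=L(m-e_i)$, where

$$
e_i=(m-i)z_i=\frac{(r-i)\,m(m+1)}{r(m+i+1)}\le\frac{r-i}{r}\,m .
$$

In round $i$ there are $m-i+1$ jobs present. As $e_0=m$ and $e_r=0$, the waiting cost is

$$
L\sum_{i=1}^r(m-i+1)(e_{i-1}-e_i)=L\Big(m(m+1)-\sum_{i=0}^{r-1}e_i\Big).
$$

Each of the $m-r$ kept jobs receives $L$ units, so $U$ grows by $L\Delta(m-r)$. The difference of these two quantities is $\kappa(m,r)L\Delta(m)$. ∎

### 3.1 Lower Bound

The next lemma will be applied at every level of processing. It provides a dual certificate for the optimality of the ladder. Fix $1\le r\le m$ and define

$$
\mu_i=\frac{2}{m+i+1}\quad(1\le i<r),\qquad\mu_r=1-\sum_{i=1}^{r-1}\mu_i\frac{\Delta(i)}{\Delta(m)} .
$$

**Lemma 5 (Level inequality).** *Let $0=s_0\le s_1\le\dots\le s_r=s\le m$ be integers with $s-s_i\le m-i$ for all $i$. Then*
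$$
W:=\sum_{i=1}^r(m-i+1)(s_i-s_{i-1})-\sum_{l=1}^{m-r}\min(s,l)\;\ge\;\sum_{i=1}^r\mu_i\,\Delta(s_i).
$$
*Moreover, all $\mu_i$ are positive and $\sum_{i=1}^r i\mu_i=r\,\kappa(m,r)$.*

*Proof.* Put $t_i=s-\min(s,m-i)$, so that $t_i\le s_i$ and $t_i\le i$. The first sum in $W$ equals $ms-\sum_{i=1}^{r-1}(s-s_i)$. Using the identity $ms-\sum_{l=1}^{m-1}\min(s,l)=\Delta(s)$, we obtain

$$
W=\Delta(s)+\sum_{i=1}^{r-1}(s_i-t_i).
$$

For $1\le i<r$ we have

$$
s_i-t_i\ge\mu_i\big(\Delta(s_i)-\Delta(t_i)\big)\qquad\text{and}\qquad\Delta(t_i)\le\frac{\Delta(i)}{\Delta(m)}\,\Delta(s). \tag{5}
$$

The first inequality holds because $\Delta(s_i)-\Delta(t_i)=(s_i-t_i)(s_i+t_i+1)/2$ and $s_i+t_i\le m+i$. The second is trivial if $t_i=0$. Otherwise $t_i=s-(m-i)$, and $s\le m$ gives $\frac{t_i}{s}\le\frac im$ and $\frac{t_i+1}{s+1}\le\frac{i+1}{m+1}$. Substituting (5) proves the bound on $W$.

Positivity of $\mu_r$ follows from

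$$
\sum_{i=1}^{r-1}\mu_i\frac{\Delta(i)}{\Delta(m)}\le\frac{2}{m+1}\sum_{i=1}^{m-1}\frac{\Delta(i)}{\Delta(m)}=\frac{2(m-1)}{3(m+1)}<1 .
$$

Finally, take the ladder with $L=1$ and set $s_i=s_{q^i}(h)$ for $h\in(0,1)$. Then $s=m$, $t_i=i$ and $s_i\in\{i,m\}$, so both inequalities in (5) are equalities. The integral of $W$ over $h$ is the waste of the ladder. Lemma 4 now gives $\kappa(m,r)\Delta(m)=\sum_i\mu_i\frac ir\Delta(m)$. ∎

*Proof of the lower bound in Theorem 1.* Choose $r\le m\le n$ with $\kappa(m,r)=\kappa_n$. Put $c=m-r$ and $a=2m\lambda$, so that $ca\le1/2$. We use $m$ jobs, of which $c$ have predicted size $a$ and $r$ have predicted size $2$. The former are kept and the latter are marked, and $\mathsf{OPT}(y)=a\Delta(c)+r\le m$.

Run a deterministic $(1+\lambda)$-consistent, $\gamma$-robust algorithm on $x=y$. Its excess cost $E=\mathsf{ALG}-\mathsf{OPT}(y)$ is at most $\lambda m<1/2$.

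We first determine the shape of this run. If it completes the set $S$ of jobs and buys the rest, it pays at least $Q(y_S)+m-|S|$. Removing a marked job from $S$ lowers this expression by at least $1$. Adding a kept job to a set of kept jobs lowers it by at least $1-ca\ge1/2$. Hence $S$ is exactly the set of kept jobs. Their completion times sum to at least $a\Delta(c)$, so every purchase occurs by time $E\le\lambda m<a$. In particular, no job finishes until after the last purchase.

Let $p^i$ be the progress at the $i$-th purchase, with ties ordered arbitrarily, and let $p^0=0$. On the input with sizes $p^i_j+\varepsilon$, the algorithm behaves identically through this purchase and so pays at least $i$. Letting $\varepsilon\to0$ gives

$$
\gamma\,Q(p^i)\ge i. \tag{6}
$$

We return to the run on $y$. Write $s_i(h)=s_{p^i}(h)$, and let $\alpha(h)\le s_r(h)$ be the number of kept jobs with $p^r_j>h$. The waiting cost up to the last purchase is at least

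$$
\int_0^a\sum_{i=1}^r(m-i+1)\big(s_i(h)-s_{i-1}(h)\big)\,dh .
$$

The kept jobs then have remaining sizes $a-p^r_j$. By (1), finishing them costs at least

$$
\int_0^a\Delta\big(c-\alpha(h)\big)\,dh=a\Delta(c)-\int_0^a\sum_{l=1}^c\min(\alpha(h),l)\,dh .
$$

Only $m-i$ jobs remain after the $i$-th purchase, so $s_r(h)-s_i(h)\le m-i$. Lemma 5 therefore applies at every level. Together with (6), it yields

$$
E\ge\int_0^aW(h)\,dh\ge\sum_{i=1}^r\mu_i\,Q(p^i)\ge\frac{r\kappa_n}{\gamma}.
$$

Consistency gives $E\le\lambda(r+a\Delta(c))\le\lambda r(1+m^3\lambda)$. Since $\kappa_n\le2$, we conclude that

$$
\gamma\ge\frac{\kappa_n}{\lambda(1+m^3\lambda)}\ge\frac{\kappa_n}{\lambda}-2n^3. \qquad ∎
$$

### 3.2 Upper Bound

A general prediction may contain jobs that are too short to take part in the ladder. We finish these first. They delay the marked jobs, but they add at least as much to our lower bound on $\mathsf{OPT}$.

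*Proof of the upper bound in Theorem 1.* Let

$$
V=\frac{\lambda r}{(1+\delta)\kappa_n}\le\frac r2 .
$$

Write $y\wedge L$ for the vector with entries $\min(y_j,L)$. The function $L\mapsto Q(y\wedge L)$ is continuous and vanishes at $0$. It exceeds $r$ at $L=y_{k+1}$, because $Y_{k+1}>1$. Choose $L\in(0,y_{k+1})$ with $Q(y\wedge L)=V$.

Call job $j$ *short* if $y_j\le L$ and *long* otherwise. All marked jobs are long, so there are $m\ge r$ long jobs. Let $Z$ be the total predicted size of the short jobs, and let $Q_0$ be the value of $Q$ on these sizes. Then

$$
V=Q_0+mZ+L\Delta(m).
$$

Our plan completes the short jobs in order and then runs `Ladder`$(m,r,L)$ on the long jobs. By Lemma 4 and $\kappa_n\ge1$, its waste is

$$
rZ+\kappa(m,r)L\Delta(m)\le\kappa_nV .
$$

We execute it with $\omega=\kappa_nV$. As $(1+\delta)\omega=\lambda r$, Lemma 3 applies and gives consistency $1+\lambda$.

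Let $p^i$ be the plan's progress at its $i$-th purchase. Then $|p^i|\le Z+mL\le2V/m\le1$. For a short job $j$ and a long job $l$, both $y_j$ and $q^i_l$ are at most $L$, so $\min(y_j,q^i_l)\ge y_jq^i_l/L$. By Lemma 4,

$$
Q(p^i)\ge Q_0+\frac ZL\,|q^i|+Q(q^i)\ge\frac ir\,V .
$$

If $b\ge1$ planned purchases are carried out, then $p^b\le x$, and (3) gives $b\le(r/V)\,\mathsf{OPT}$. By Lemma 3, the robustness is at most

$$
\frac{\kappa_n(1+\sqrt{2\lambda})}{\lambda}+6+\sqrt{\frac8\lambda}\;\le\;\frac{\kappa_n}{\lambda}+\frac{6}{\sqrt\lambda}+6. \qquad ∎
$$

## 4 Randomized Algorithms

Throughout this section $\gamma\ge10$, and we set

$$
T=\ln\frac{\gamma}{\gamma-1},\qquad\lambda=\gamma T-1=\sum_{j\ge1}\frac{\gamma^{-j}}{j+1}.
$$

The target consistency is $1+\lambda$. We will use the estimates $T\le1/9$ and $1/(2\gamma)\le\lambda\le1/18$.

### 4.1 Lower Bound

The lower bound in Theorem 2 is the continuous-time form of the ski-rental bound of Wei and Zhang [WZ20]. We include a short proof for completeness.

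Take one job with prediction $2$. In the run on $x=2$, let $\theta$ be its progress when it is bought, with $\theta=2$ if it is never bought. Let $H(t)=\mathbb E\min(\theta,t)$, so that $H'(t)=\Pr[\theta\ge t]$ almost everywhere.

On a job of size $t\le T$, the algorithm pays at least $\min(\theta,t)+\mathbf 1[\theta<t]$. Robustness thus gives $H(t)+1-H'(t)\le\gamma t$ for almost every such $t$. The function $H_0(t)=\gamma t-(\gamma-1)(e^t-1)$ satisfies this with equality. Hence $e^{-t}(H-H_0)$ is nondecreasing, and $H(T)\ge H_0(T)=\lambda$.

On $x=2$ the optimum is $1$, and the algorithm pays at least $1+\min(\theta,T)$. Its consistency is therefore at least $1+\lambda$.

### 4.2 Upper Bound

**Lemma 6 (Randomized algorithm).** *There is a $(1+\lambda)$-consistent randomized algorithm with robustness at most $\max\{\gamma,\;0.9\gamma+4.9\sqrt\gamma+6\}$.*

The second term never exceeds $\gamma+67$, and it is at most $\gamma$ for $\gamma\ge2600$. So Lemma 6 completes the proof of Theorem 2. We treat $r\ge2$ here. The case $r=1$, which contains ski rental itself, is in Appendix B.

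The plan spends a random amount of waste $\theta$ on a test, and then buys all marked jobs together. We mix two tests. Running one random job is efficient when many jobs are long. Round robin is efficient when some job is much shorter than predicted. The mixture is strictly more efficient than the single-job test in ski rental, and this margin pays for the waiting cost in Lemma 3.

Let $\tau=2\lambda/(1+\delta)\le1/9$ and $\Theta=r\tau$. For $\theta\in[0,\Theta]$ the two tests are as follows.

**The full check** runs round robin until the waiting cost is $\theta$. Its waste is at most $\theta$. On input $y$, round robin finishes no marked job before time $Y_{k+1}>1$. So at least $r$ jobs are present throughout, and the test takes time at most $\tau$.

**The spot check** is defined by a sequence of intervals. Put $N_i=n-i+1$, and note that $N_i\ge r$ for $i\le k+1$. Starting at $0$, lay out consecutive intervals

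$$
P_1,\,R_1,\,P_2,\,R_2,\,\dots,\,R_k,\,P_{k+1},\qquad|P_i|=N_i(y_i-y_{i-1}),\quad|R_i|=r\,y_i .
$$

Their total length is at least $rY_{k+1}>\Theta$. Parametrize $P_i$ increasingly and linearly by $h\in(y_{i-1},y_i)$, and $R_i$ likewise by $h\in(0,y_i)$. We ignore the finitely many endpoints. Let $h$ be the parameter of $\theta$.

- If $\theta\in P_i$, complete jobs $1,\dots,i-1$ in order. Then run a uniformly random job from $\{i,\dots,n\}$ for time $h$.
- If $\theta\in R_i$, complete jobs $1,\dots,i-1$ in order and run job $i$ for time $h$. Then run a uniformly random job from $\{i+1,\dots,n\}$ for time $h$.

Since $h<y_i$, only jobs $1,\dots,i-1$ finish on input $y$. The waste is at most $rY_{i-1}+N_ih$ in the first case and at most $r(Y_{i-1}+h)+N_ih$ in the second. Each bound is at most $\theta$, because $N_l\ge N_i$ for $l\le i$. In particular $h\le\tau$.

> **`Check-Then-Buy`** (for $r\ge2$):
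>
> Draw $\theta$ uniformly from $[0,\Theta]$.
>
> Independently, choose the full check with probability $0.1$ and the spot check with probability $0.9$.
>
> Form the plan that performs this check, buys all marked jobs, and finishes the kept jobs in order.
>
> Run `Execute` on this plan with $\omega=\theta$.

Fix an input $x$, and let

$$
I=\int_0^\Theta\Pr[\text{the planned purchases are carried out}\mid\theta]\,d\theta .
$$

**Lemma 7 (Efficiency of the mixed test).** *If $r\ge2$, then $I\le0.9\,\mathsf{OPT}(x)$.*

*Proof.* The purchases are carried out only if the test raises no alarm. We bound the contribution of each test by an integral over levels $h$, writing $s=s_x(h)$.

*The full check.* Let $h^*$ be the supremum of the levels that a full check with $\theta\le\Theta$ reaches on $x$ without an alarm, or $0$ if there are none. For $h<h^*$, the sets $\{j:x_j>h\}$ and $\{j:y_j>h\}$ coincide and contain all marked jobs. Raising the level by $dh$ takes time $s\,dh$ and costs $s^2\,dh$. So the full check contributes at most $0.1\int_0^{h^*}s^2\,dh$ to $I$, and $\int_0^{h^*}s\,dh\le\tau$.

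*The spot check.* On $P_i$ we have $d\theta=N_i\,dh$, and the test passes with probability at most $s/N_i$. Each level $h$ occurs in at most one $P_i$. These intervals therefore contribute at most $0.9\int_0^\tau s\,dh$.

On $R_i$ we have $d\theta=r\,dh$, and the test passes only if both job $i$ and the random job have size above $h$. Let $D(h)$ be the set of $i\le k$ such that $x_i>h$ and $R_i\cap[0,\Theta]$ has a point with parameter $h$. Then $\int|D(h)|\,dh\le\Theta/r=\tau$. The intervals $R_i$ contribute at most $0.9\int u(h)\,dh$, where

$$
u(h)=\sum_{i\in D(h)}\frac{r}{N_{i+1}}\;\#\{j>i:x_j>h\}.
$$

Both $r$ and $\#\{j>i:x_j>h\}$ are at most $N_{i+1}$. Hence

$$
u\le\binom s2,\qquad u\le s\,|D|,\qquad u\le r\,|D|. \tag{7}
$$

*Combining the tests.* We have shown that $I\le\int_0^\infty f(h)\,dh$, where

$$
f=0.1\,s^2\,\mathbf 1[h<h^*]+0.9\,\big(s\,\mathbf 1[h\le\tau]+u\big).
$$

We claim that

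$$
f\le0.9\,\Delta(s). \tag{8}
$$

For $h\ge h^*$, this follows from $u\le\binom s2$. For $h<h^*$, exactly $s-r$ kept jobs have size above $h$, so $u\le r(s-r)$ and

$$
\Delta(s)-s-u\ge\binom r2+\binom{s-r}2\ge\frac{s^2}{9}.
$$

The last step holds for $s\le3$ because $r\ge2$. For $s\ge4$ it holds because the sum of the two binomials is at least $s^2/4-s/2\ge s^2/8$. This proves (8).

*Comparing with the optimum.* Inequality (8) gives $I\le0.9\,Q(x)$, but the optimum may save by buying jobs. By (7), we also have $f\le s\psi$, where

$$
\psi=0.1\,s\,\mathbf 1[h<h^*]+0.9\,\big(\mathbf 1[h\le\tau]+|D|\big),\qquad\int_0^\infty\psi\,dh\le2\tau .
$$

Let $d$ attain the minimum in (2). For $s\ge1$, the ratio $\rho=\Delta((s-d)_+)/\Delta(s)$ lies in $[0,1]$ and is at least $(1-d/s)_+^2\ge1-2d/s$. Therefore

$$
f=\rho f+(1-\rho)f\le0.9\,\Delta\big((s-d)_+\big)+2d\,\psi .
$$

This bound is trivial when $s=0$. Integrating it gives $I\le0.9\,(\mathsf{OPT}-d)+4\tau d\le0.9\,\mathsf{OPT}$. ∎

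*Proof of Lemma 6 for $r\ge2$.* The plan has waste at most $\theta=\omega$, and $\delta\theta\le r$. Since $(1+\delta)\,\mathbb E\theta=\lambda r$, Lemma 3 gives consistency $1+\lambda$. By Lemma 7,

$$
\mathbb E\,b=\frac{rI}{\Theta}\le0.9\cdot\frac{1+\sqrt{2\lambda}}{2\lambda}\,\mathsf{OPT}\le0.9\,(\gamma+\sqrt\gamma)\,\mathsf{OPT}.
$$

As $\sqrt{8/\lambda}\le4\sqrt\gamma$, Lemma 3 bounds the robustness by $0.9\gamma+4.9\sqrt\gamma+6$. ∎

## 5 Conclusion

Near consistency $1$, placing rent-or-buy decisions in a common queue costs deterministic algorithms a factor of about $1.3351$ in robustness and costs randomized algorithms nothing.

The other end of the trade-off remains open. We do not know the optimal competitive ratios without predictions, or the least $\gamma$ from which the randomized curve agrees with that of ski rental. Our algorithms also treat every prediction error as an alarm, so it would be useful to have versions that degrade gradually with the error. Job-dependent prices are another natural extension.

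## Appendix A: The Limit of $\kappa_n$

Let $\varphi(q)=4-2(1+q)\ln(1+q)/q-(1-q)^2$. Fix $1\le r\le m$ and put $q=r/m$. The function $v\mapsto(r-v)/(m+v)$ is convex, and $\frac{r-i}{m+i}\le\frac{r-i+1}{m+i+1}$. For $0\le i<r$, the trapezoid bound thus gives

$$
\int_i^{i+1}\frac{r-v}{m+v}\,dv\le\frac12\left(\frac{r-i}{m+i}+\frac{r-i-1}{m+i+1}\right)\le\frac{r-i}{m+i+1}.
$$

The integral over $[0,r]$ equals $(m+r)\ln(1+q)-r$. Also $\Delta(m-r)/\Delta(m)\ge(1-q)^2$. Together these give $\kappa(m,r)\le\varphi(q)$.

Conversely, if $m\to\infty$ and $r/m\to q>0$, the sum in the definition of $\kappa(m,r)$ is a Riemann sum, and $\kappa(m,r)\to\varphi(q)$. Hence the nondecreasing sequence $\kappa_n$ converges to $\sup\varphi$. The supremum is attained because $\varphi(0^+)=1<\varphi(1)$. Numerically, the maximizer is $q\approx0.646$.

## Appendix B: Proof of Lemma 6 for One Marked Job

Here $k=n-1$, and job $n$ is the only marked job. We draw $\theta$ from the continuous form of the ski-rental distribution of [KPS18]:

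$$
\Pr[\theta\le t]=(\gamma-1)(e^t-1),\qquad0\le t\le T .
$$

Its density is at most $\gamma$ and its mean is $\lambda$. Direct integration gives

$$
\mathbb E\big[\min(\theta,t)+\mathbf 1[\theta\le t]\big]=\gamma\min(t,T)\qquad\text{for all }t\ge0. \tag{9}
$$

Since $Y_n>1>T$, almost surely there is an index $i$ with $Y_{i-1}<\theta<Y_i$. Put $h=\theta-Y_{i-1}$.

> **Plan for $r=1$:**
>
> Complete jobs $1,\dots,i-1$ in order.
>
> If $i=n$, run job $n$ for time $h$.
>
> If $i<n$, then with probability $2/3$ run job $i$ for time $h$, and otherwise run job $i+1$ for time $h/2$.
>
> Buy job $n$ and finish the kept jobs in order.

Before the purchase, work on job $i+1$ creates waste at rate $2$, and all other work creates waste at rate $1$. The total waste is thus exactly $\theta$. We run `Execute` with $\omega=0$. On $x=y$, Lemma 3 bounds the expected cost by $(1+\lambda)K+1+\lambda$, which proves consistency. For robustness there are two cases.

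**(i) Suppose $x_j=y_j$ for all $j<n$, and $x_n\ge y_{n-1}$.** Put $t=Y_{n-1}+x_n$, so that $\mathsf{OPT}=K+\min(1,t)$. In neither stage can job $n$ reach progress $y_{n-1}$ while a kept job remains. So an alarm can occur only once all jobs have left, and `Fallback` costs nothing.

If $\theta>t$, then $i=n$, and all jobs have finished by time $t$ of the plan, without a purchase. It follows that

$$
\mathsf{ALG}\le(1+\lambda)K+\min(\theta,t)+\mathbf 1[\theta\le t].
$$

By (9), $\mathbb E[\mathsf{ALG}]\le2K+\gamma\min(t,T)\le\gamma\,\mathsf{OPT}$.

**(ii) Suppose otherwise.** Let $j$ be the first index with $x_j\ne y_j$. Either $j<n$, or $j=n\ge2$ and $x_n<x_{n-1}$. Let $l$ be the largest index with $l\le j$ and $Y_{l-1}<T$. The planned purchase can be carried out only if $i\le l$.

Define $v_i=\min(x_i,T)$ for $i\le\min(l+1,n)$, and $v_i=0$ for larger $i$. Then $v\le x$ and $|v|\le Y_{l-1}+2T\le1$, so $Q(v)\le\mathsf{OPT}$ by (3).

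Let $I$ be the integral over $\theta\in[0,T]$ of the conditional probability of the planned purchase. For $i\le l$ with $i<n$, the interval $(Y_{i-1},Y_i)$ contributes at most

$$
\frac23\,v_i+\frac13\min(2x_{i+1},\,y_i,\,T)\le\frac23\big(v_i+\min(y_i,v_{i+1})\big).
$$

If $i<j$, the last minimum is the term $\min(v_i,v_{i+1})$ of $Q(v)$. If $i=j$, then $i=l$, and the minimum is at most the term $v_{l+1}$ of $Q(v)$. No term of $Q(v)$ is used twice, so $I\le\frac23Q(v)$ when $l<n$.

When $l=n$, the last interval contributes at most $v_n$, a term not yet used. In this case $v_n\le v_{n-1}$, so $Q(v)\ge3v_n$ and

$$
I\le\tfrac23Q(v)+\tfrac13v_n\le\tfrac79Q(v).
$$

In both cases, the density bound gives $\mathbb E\,b\le\gamma I\le\frac79\gamma\,\mathsf{OPT}$.

It remains to bound $w$. Let $p$ be the plan's progress at the purchase or at the alarm, whichever comes first. Then $p\le x$ and $|p|\le T$, so $w\le2|p|\le2Q(p)\le2\,\mathsf{OPT}$. By Lemma 3,

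$$
\mathbb E[\mathsf{ALG}]\le\Big(\tfrac79\gamma+4\sqrt\gamma+8\Big)\mathsf{OPT}\le\big(0.9\gamma+4.9\sqrt\gamma+6\big)\,\mathsf{OPT}. \qquad ∎
$$
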